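\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\d{\,{\textnormal{d}}}
\def\cS{{\mathcal S}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the distributions whose $L_p$-quantiles and $L_q$-quantiles coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Student $t$ distribution with $p+q-1$ degrees of freedom, the $L_p$-quantile and the $L_q$-quantile agree at every level, see~\cite{BBP17} and~\cite{BMP22} for integer orders. We ask whether the shape of the distribution can be changed without destroying this identity. For real orders $1\leq q<p$, we prove that such a deformation exists if and only if $q>2$. More precisely, in a weak neighbourhood of the Student distribution, the distributions satisfying the identity form a manifold of dimension exactly $2\lceil q/2\rceil$. Two of these dimensions are location and scale. When $p-q$ is one or two, the identity characterises the Student family among all distributions if and only if $q\leq2$. We also determine the tails of every solution and deduce that three different orders never coincide.
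\end{abstract}

\textbf{keywords}: Generalised quantiles; expectiles; partial moments; Student $t$ distribution; characterisation.

\section{Introduction}
Quantiles minimise an expected asymmetric absolute loss, and changing the loss produces other descriptions of the location and the tails of a distribution. The quadratic loss gives the expectiles of~\cite{NP87}, and a general power gives the $L_p$-quantiles of~\cite{Chen96}. These functionals are used in regression, in risk measurement~\citep{Bellini14} and in extreme value analysis~\citep{DGS19}. In each setting the user has to select the order $p$, so it is natural to ask for which distributions two choices lead to the same answer.

The first result of this kind is due to~\cite{Koenker93}: expectiles and quantiles agree at all levels only for the Student $t$ distribution with two degrees of freedom, up to location and scale. A theorem of~\cite{AN10}, stated in terms of order statistics, amounts to the same characterisation for $L_3$-quantiles and three degrees of freedom; see also~\cite{YA10}. \cite{BBP17} proved, for every integer $p$, that quantiles and $L_p$-quantiles agree under the Student distribution with $p$ degrees of freedom. Later \cite{BMP22} found that any two integer orders $p$ and $q$ agree when there are $p+q-1$ degrees of freedom. Thus every pair of orders has a Student solution, and it is the only solution in the cases characterised above. To our knowledge, other solutions have not been looked for.

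We show that they exist as soon as both orders exceed two, and we count them. For all real $1\leq q<p$, the solutions near the Student distribution form a manifold of dimension $2\lceil q/2\rceil$ (Theorem~\ref{th:main}). Nearness refers to weak convergence, and no density or tail behaviour is assumed beyond the moment needed to define $L_p$-quantiles. For $q\leq2$ only location and scale are free. Each time $q$ passes an even integer two shape parameters appear, one of which preserves symmetry. The larger order $p$ plays no part in the count. For $q\leq2$ and $p-q\in\{1,2\}$ we also prove uniqueness among all distributions (Theorem~\ref{th:global}). For $q\leq2$ and other values of $p-q$, our result does not exclude solutions far from the Student family.

Section~\ref{sec:Lp} expresses the problem through partial moments and finds the tails of its solutions. Section~\ref{sec:student} develops a recursion for truncated trigonometric moments, in the spirit of the recursion of~\cite{BBP17}, which turns the problem into a quadratic equation between Laurent series. The main theorems and an explicit example are in Section~\ref{sec:main}. The proof of a regularity property is given in the Appendix.

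\section{$L_p$-quantiles of two orders}\label{sec:Lp}
Throughout, $1\leq q<p$ are real numbers and
\[
a=p-1,\qquad b=q-1,\qquad k=p-q,\qquad \nu=p+q-1,\qquad \ell=\lceil q/2\rceil .
\]
Let $Y$ be non-degenerate with $E|Y|^a<\infty$. Its partial moments are
\[
A_c(m)=E[(m-Y)_+^c],\qquad B_c(m)=E[(Y-m)_+^c],\qquad 0<c\leq a,
\]
together with $A_0=F_Y$ and $B_0=1-F_Y$. The $L_p$-quantile $\rho_{p,\tau}(Y)$ is the unique solution of the first order condition $\tau B_a(m)=(1-\tau)A_a(m)$, and $\rho_{1,\tau}(Y)$ is the left quantile. We denote by $\cS$ the set of distributions of such $Y$ for which
\[
\rho_{p,\tau}(Y)=\rho_{q,\tau}(Y)\qquad\text{for every }\tau\in(0,1),
\]
with the topology of weak convergence. This set is invariant under invertible affine maps. As in~\cite{Jones94}, $\tau\mapsto\rho_{c+1,\tau}(Y)$ is the quantile function of the distribution function $A_c/(A_c+B_c)$. Membership of $\cS$ is therefore equivalent to
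\begin{equation}\label{eq:main}
A_a(m)B_b(m)=A_b(m)B_a(m),\qquad m\in\R.
\end{equation}
For $q=1$ this forces $F_Y=A_a/(A_a+B_a)$, so the four functions in~\eqref{eq:main} are always continuous. Fubini's theorem gives
\begin{equation}\label{eq:frac}
B_a(m)=\gamma\int_m^\infty(y-m)^{k-1}B_b(y)\d y,\qquad
A_a(m)=\gamma\int_{-\infty}^m(m-x)^{k-1}A_b(x)\d x,
\end{equation}
where $\gamma=\Gamma(p)/(\Gamma(q)\Gamma(k))$.

We also use the complex moments $\Phi_c(z)=E[(z-Y)^c]$ for $\im z\geq0$, with arguments in $[0,\pi]$. They are continuous, holomorphic for $\im z>0$, and equal to $A_c+e^{i\pi c}B_c$ on $\R$. With $\delta=e^{i\pi a}-e^{i\pi b}$, Equation~\eqref{eq:main} reads
\begin{equation}\label{eq:complex}
B_b(\Phi_a-\delta B_a)=\Phi_bB_a .
\end{equation}
Put $\varepsilon=\min(1,a)$. Splitting the expectation at $|Y|=|z|/2$ or $|Y|=m/2$ shows that, for $0\leq c\leq a$, $|z|\geq1$ and $m\geq1$,
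\begin{equation}\label{eq:infty}
|z^{-c}\Phi_c(z)-1|\leq C|z|^{-\varepsilon},\qquad |m^{-c}A_c(m)-1|\leq Cm^{-\varepsilon},
\end{equation}
where $C$ depends only on $a$ and on an upper bound for $E|Y|^a$. The value of $C$ may change from line to line, and zeros are always counted with multiplicity.

The threshold $q=2$ comes from the following count.

\begin{proposition}\label{pr:zeros}
The function $\Phi_b$ has exactly $\ell-1$ zeros in the open upper half-plane. If $q$ is an even integer, it is a polynomial with one real zero, which is simple. Otherwise it has no real zero.
\end{proposition}
\begin{proof}
For even $q$, $\Phi_b$ is a real polynomial of degree $2\ell-1$ with positive derivative on $\R$, and the claim follows. Otherwise write $b=2(\ell-1)+\beta$ with $|\beta|<1$. On $\R$, $\Phi_b=A_b+e^{i\pi\beta}B_b$ is non-zero and stays in a cone of angle less than $\pi$. By~\eqref{eq:infty}, its argument changes by $-\pi\beta$ along $\R$ and by $\pi b+o(1)$ along a large semicircle. The sum is $2\pi(\ell-1)$, and the argument principle applies.
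\end{proof}

For regularly varying tails, the asymptotic relations of~\cite{DGS19} suggest that a solution should have tail index $\nu$. The next proposition gives more, and does not assume regular variation.

\begin{proposition}\label{pr:tails}
Every distribution in $\cS$ has, on some set $|y|>r$, a density $|y|^{-\nu-1}H(y)$, where $H$ is bounded and holomorphic on $\{z\in\mathbb C:|z|>r\}$ and $H(\infty)>0$. The radius $r$ and the bound on $H$ depend only on $p$, $q$ and an upper bound for $E|Y|^a$.
\end{proposition}
\begin{proof}
All upper bounds and radii below have the stated dependence. Define $g(m)=m^pB_b(m)$ for $m>0$ and $g(m)=|m|^pA_b(m)$ for $m<0$. Let $U,U_1,U_2,\ldots$ be independent Beta$(q,k)$ variables, and put $Kg(z)=E[g(z/U)]$ and $\vartheta=E[U^\varepsilon]<1$. By~\eqref{eq:frac}, $|m|^{-q}Kg(m)$ equals $B_a(m)$ for $m>0$ and $A_a(m)$ for $m<0$.

\emph{Step 1: $g$ is bounded.} By~\eqref{eq:main} and~\eqref{eq:infty}, for large $m$ we have $Kg(m)=\sigma(m)g(m)$ with $|\log\sigma(m)|\leq Cm^{-\varepsilon}$. For large $r$ put $m_j=r/(U_1\cdots U_j)$, $j\geq0$. Then $g(m_n)/\prod_{j<n}\sigma(m_j)$ is a non-negative martingale. Given $x>r$, let $T$ be the first index with $m_T>x$. Conditioning on the preceding position gives
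\[
P(m_T\leq2x)\geq\eta:=\inf_{0<u\leq1}P(U\geq u/2\mid U<u)>0 .
\]
Choose $r$ so large that $E\sum_j|\log\sigma(m_j)|\leq Cr^{-\varepsilon}/(1-\vartheta)\leq\eta/2$. With probability at least $\eta/2$, both $m_T\leq 2x$ and $\sum_j|\log\sigma(m_j)|\leq1$. On this event $g(m_T)\geq2^{-p}g(2x)$, since $B_b$ decreases. Optional stopping yields $g(2x)\leq Cg(r)$. The negative half-line is treated by considering $-Y$.

\emph{Step 2: $g$ has limits.} We now know that $g-Kg=O(m^{-\varepsilon})$, so $K^n(g-Kg)=O(\vartheta^nm^{-\varepsilon})$. The function $\tilde g=g-\sum_{n\geq0}K^n(g-Kg)$ is bounded and continuous on $[r,\infty)$, and $K\tilde g=\tilde g$. It is constant by the usual martingale proof of the theorem of~\cite{CD60}. Indeed, the limit of the bounded martingale $\tilde g(m_n)$ is constant by the Hewitt--Savage law, so $\tilde g(r/U)=\tilde g(r)$ almost surely. Hence $g(m)=g_\pm+O(|m|^{-\varepsilon})$ as $m\to\pm\infty$.

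\emph{Step 3: the limits are equal and positive.} By Step 1,
\[
J(m)=\iint_{x<m<y}(y-x)^{k-1}A_b(x)B_b(y)\d x\d y
\]
is finite. Its derivative is $(A_bB_a-A_aB_b)/\gamma=0$, and $J>0$ because $Y$ is non-degenerate. For $m\geq1$ and $x<1<y$ we have $m^{-b}A_b(mx)\leq C\min(1,|x|^{-p})$ and $m^pB_b(my)\leq Cy^{-p}$. Rescaling by $m$ and letting $m\to\infty$, dominated convergence gives
\[
J=g_+\int_0^1\!\int_1^\infty(y-x)^{k-1}x^by^{-p}\d y\d x .
\]
The same formula holds with $g_-$. Thus $g_+=g_-=:g_0>0$.

\emph{Step 4: analytic continuation.} On both half-lines, for large $|z|$, Equation~\eqref{eq:main} takes the form
\begin{equation}\label{eq:fixed}
g(z)=\Psi(z,Kg(z)),\qquad \Psi(z,x)=\frac{z^{-b}\Phi_b(z)\,x}{z^{-a}\Phi_a(z)-\delta z^{-\nu}x}.
\end{equation}
For $z>0$ this is~\eqref{eq:complex}. For $z<0$ it follows from
\[
z^{-c}\Phi_c=|z|^{-c}(B_c+e^{-i\pi c}A_c),\qquad \delta z^{-\nu}=(e^{-i\pi a}-e^{-i\pi b})|z|^{-\nu}.
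\]
For $|x|\leq g_0+1$ and large $|z|$, both $|\Psi-x|$ and $|\partial_x\Psi-1|$ are at most $C|z|^{-\varepsilon}$. Take $C_1\geq C/(1-\vartheta)$, larger than the constant in Step 2. Then enlarge $r$ so that $C_1r^{-\varepsilon}\leq1$ and $\vartheta(1+Cr^{-\varepsilon})<1$. Consider the continuous functions $u$ on $\{|z|\geq r,\ \im z\geq0\}$ that are holomorphic inside and satisfy $|u-g_0|\leq C_1|z|^{-\varepsilon}$. The map $u\mapsto\Psi(\cdot,Ku)$ is a contraction of this set for the distance $\sup|z|^\varepsilon|u_1-u_2|$. It is also a contraction for continuous functions on each real half-line, so its fixed point extends $g$.

By Schwarz reflection, $g(z)=\sum_{j\geq0}g_jz^{-j}$ for $|z|>r$, with $|g_j|\leq Cr^j$. Put
\[
H(z)=\sum_{j\geq0}\frac{\Gamma(p+q+j)}{\Gamma(q)\Gamma(p+j)}\,g_jz^{-j},
\]
which is bounded for $|z|>2r$. Termwise integration shows that the density $|y|^{-\nu-1}H(y)$ reproduces $B_b$ on $(2r,\infty)$ and $A_b$ on $(-\infty,-2r)$. These functions determine the measure there: raise the order to $\lceil b\rceil$ by a fractional integral as in~\eqref{eq:frac}, and differentiate.
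\end{proof}

\begin{corollary}
Every distribution in $\cS$ satisfies $P(Y>y)\sim P(Y<-y)\sim cy^{-(p+q-1)}$ as $y\to\infty$, for some $c>0$. In particular it determines $p+q$, and no non-degenerate distribution has the same $L_p$-quantile function for three different values of $p$.
\end{corollary}

\section{Some properties of the perturbed Student $t$ distribution}\label{sec:student}
Put $\lambda=(p+q)/2$, $d=(p-q)/2$ and $\kappa=\lambda-1$. Let $T_\nu$ be the Student distribution with $\nu$ degrees of freedom, scaled to have density $C_\nu(1+y^2)^{-\lambda}$. We consider densities
\begin{equation}\label{eq:density}
C_\nu(1+y^2)^{-\lambda}\,h\!\left(\frac{y-i}{y+i}\right),
\end{equation}
where $h$ is continuous on the unit circle. Write $y=-\cot\theta$ and $m=-\cot\psi$ with $\theta,\psi\in(0,\pi)$, and set $t=e^{2i\theta}=(y-i)/(y+i)$ and $w=e^{2i\psi}$. Define the row vector
\[
I_\psi[h]=C_\nu\left(\int_0^\psi h(t)\omega(\theta)\d\theta,\ \int_\psi^\pi h(t)\omega(\theta)\d\theta\right),\qquad
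\omega(\theta)=\sin^a\theta\,|\sin(\psi-\theta)|^b .
\]
Since $m-y=\sin(\psi-\theta)/(\sin\psi\sin\theta)$, we have
\begin{equation}\label{eq:reflect}
\sin^b\psi\,(A_b,B_b)(m)=I_\psi[h(t)],\qquad \sin^a\psi\,(A_a,B_a)(m)=I_\psi[h(w/t)] .
\end{equation}
For the second identity, reflect each of the two intervals about its midpoint. Taking $h=1$ gives
\begin{equation}\label{eq:student}
(A_a,B_a)=(1+m^2)^{k/2}(A_b,B_b)\qquad\text{for }T_\nu .
\end{equation}
For integer orders this is the identity of~\cite{BMP22}. It shows that $T_\nu\in\cS$.

The derivative of $\sin\theta\sin(\psi-\theta)\omega(\theta)t^n$ has integral zero on both intervals. Expanding it shows that the truncated moments $e_n=I_\psi[t^n]$ satisfy
\begin{equation}\label{eq:rec}
(n+\lambda)e_{n+1}-\big[(n+d)w+n-d\big]e_n+(n-\lambda)w\,e_{n-1}=0,\qquad n\in\Z .
\end{equation}
From now on $e_n(w)=(u_n(w),v_n(w))$ denotes the solution with $e_0=(1,0)$ and $e_1=(0,1)$. It is computed upwards using $n\geq1$ and downwards using $n\leq0$, and its entries are Laurent polynomials with real coefficients. Thus
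\begin{equation}\label{eq:basis}
I_\psi[t^n]=u_n(w)I_\psi[1]+v_n(w)I_\psi[t] .
\end{equation}
The vectors $e_n^*=(u_n^*,v_n^*):=w^ne_{-n}$ satisfy~\eqref{eq:rec} with $-d$ in place of $d$, and $e_0^*=e_0$, $e_1^*=(d(1-w)/\lambda,1)$. For $n\geq0$, both $e_n$ and $e_n^*$ are polynomials of degree at most $n$, while $v_n$ and $v_n^*$ have degree less than $n$. The recursion is unchanged by $(n,w)\mapsto(-n,1/w)$. Comparing initial values gives
\begin{equation}\label{eq:sym}
e_{-n}(w)=u_n(1/w)e_0+v_n(1/w)e_{-1}(w),\qquad e^*_{-n}(w)=u^*_n(1/w)e_0+v^*_n(1/w)e_{-1}(w).
\end{equation}

For $R>1$ and $s\geq0$, let $W_s$ be the Banach algebra of Laurent series with finite norm
\[
\Big\|\sum_jc_jw^j\Big\|_s=\sum_j|c_j|(1+|j|)^sR^{|j|} .
\]

\begin{proposition}\label{pr:asym}
As $n\to\infty$, locally uniformly in $|\zeta|<1$,
\begin{equation}\label{eq:G}
n^q\zeta^{n-1}v_n(1/\zeta)\longrightarrow G(\zeta)=\frac{\Gamma(\lambda+1)}{\Gamma(d+1)}(1-\zeta)^{-q}\,{}_2F_1(-b,-\kappa;d+1;\zeta),
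\end{equation}
and $G$ has exactly $\ell-1$ zeros in the open unit disc. Moreover, for each $R>1$,
\begin{equation}\label{eq:norms}
\|e_n\|_q+\|e_n^*\|_q\leq CR^{|n|}\quad(n\in\Z),\qquad \|e_n^*\|_q\leq Cn^{-k}R^n\quad(n\geq1).
\end{equation}
\end{proposition}
\begin{proof}
The sequence $\zeta^{n-1}v_n(1/\zeta)$ and both entries of $\zeta^ne_n(1/\zeta)$ are polynomial solutions of
\[
(n+\lambda)x_{n+1}=\big[n+d+(n-d)\zeta\big]x_n-(n-\lambda)\zeta x_{n-1}.
\]
For $y_n=n^{\lambda-d}x_n$ this becomes
\[
y_{n+1}-y_n=Q_n(y_n-y_{n-1})+O(n^{-2})y_n,\qquad Q_n=\zeta(1-2d/n)+O(n^{-2}).
\]
Once $|Q_n|\leq s<1$, the quantity $|y_n|+\frac{s}{1-s}|y_n-y_{n-1}|$ grows by a factor at most $1+O(n^{-2})$ at each step. Hence $y_n$ is bounded, $y_{n+1}-y_n=O(n^{-2})$, and $y_n$ converges. The convergence is locally uniform in $|\zeta|<1$, $\lambda>0$ and $d\in\R$.

Since $\lambda-d=q$ and $\lambda+d=p$, on any circle $|w|=R_0\in(1,R)$ we obtain $|e_n|\leq Cn^{-q}R_0^n$ and $|e_n^*|\leq Cn^{-p}R_0^n$. Cauchy's coefficient estimates and $\sum_{j=0}^nR_0^{n-j}R^j\leq CR^n$ give~\eqref{eq:norms} for positive $n$. Negative $n$ follow from~\eqref{eq:sym}.

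To identify the limit for $x_n=\zeta^{n-1}v_n(1/\zeta)$, we may assume by continuity that $b$ is not an integer. The generating function $X(\xi)=\sum_{n\geq1}x_n\xi^n$ solves
\[
\xi(1-\xi)(1-\zeta\xi)X'+\big[\kappa-d(1-\zeta)\xi-\kappa\zeta\xi^2\big]X=\lambda\xi,
\]
so that
\[
X(\xi)=\lambda\xi^{-\kappa}(1-\xi)^b(1-\zeta\xi)^a\int_0^\xi s^\kappa(1-s)^{-b-1}(1-\zeta s)^{-p}\d s .
\]
Its only possible singularity on the closed unit disc is $\xi=1$. Near this point the integral is $(1-\xi)^{-b}$ times a holomorphic function, plus the analytically continued Euler integral
\[
\frac{\Gamma(\lambda)\Gamma(-b)}{\Gamma(d+1)}\,{}_2F_1(p,\lambda;d+1;\zeta).
\]
The $n$-th coefficient of $(1-\xi)^b$ is asymptotic to $n^{-q}/\Gamma(-b)$. Darboux's method~\citep[Chapter VI]{FS09} therefore gives
\[
\lim_n n^qx_n=\frac{\Gamma(\lambda+1)}{\Gamma(d+1)}(1-\zeta)^a\,{}_2F_1(p,\lambda;d+1;\zeta),
\]
which is~\eqref{eq:G} by Euler's transformation.

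Finally, let $\im z>0$, $\zeta=(z-i)/(z+i)$ and $\phi=\theta-\pi/2$. Then $z-y=(z+i)e^{i\phi}(1+\zeta e^{-2i\phi})/(2\cos\phi)$. For $T_\nu$ it follows that
\[
\Phi_b(z)=C_\nu\Big(\frac{z+i}2\Big)^b\sum_{j\geq0}\binom bj\zeta^j\int_{-\pi/2}^{\pi/2}e^{i(b-2j)\phi}\cos^a\phi\d\phi .
\]
By Cauchy's beta integral, the last integral is $2^{-a}\pi\Gamma(p)/(\Gamma(1+\kappa-j)\Gamma(1+d+j))$. Hence $\Phi_b(z)$ is a positive multiple of $(z+i)^b\,{}_2F_1(-b,-\kappa;d+1;\zeta)$, and Proposition~\ref{pr:zeros} counts the zeros of $G$.
\end{proof}

For $h=\sum_nh_nt^n\in W_0$ define
\[
N(h)=\det\Big(\sum_nh_ne_n,\ \sum_nh_ne_n^*\Big).
\]
By~\eqref{eq:norms}, $N$ is a continuous quadratic map from $W_0$ to $W_q$. Let $\Pi$ be the projection that deletes the negative powers of a Laurent series.

\begin{proposition}\label{pr:N}
For every $h\in W_0$, the series $\Pi N(h)$ vanishes at $w=1$. If $h$ is positive on the unit circle, the distribution with density proportional to~\eqref{eq:density} belongs to $\cS$ if and only if $\Pi N(h)=0$.
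\end{proposition}
\begin{proof}
Put $D_{n,j}=\det(e_n,e_j)$. We claim that, for $n<j$, $D_{n,j}$ contains only the powers $w^n,\ldots,w^{j-1}$. For $j=n+1$ this follows from $D_{0,1}=1$ and $(n+\lambda)D_{n,n+1}=(n-\lambda)wD_{n-1,n}$. For larger $j-n$ it follows by induction: use~\eqref{eq:rec} to express $e_j$ through $e_{j-1},e_{j-2}$ if $j\geq2$, and $e_n$ through $e_{n+1},e_{n+2}$ otherwise.

Now $N(h)=\sum_{n,j}h_nh_jw^jD_{n,-j}$. By the claim, the terms with $n+j>0$ contain only non-negative powers and those with $n+j<0$ only negative ones. Those with $n+j=0$ vanish. Also $e_{-j}(1)=e_j(1)$ by~\eqref{eq:sym}. Therefore
\[
\Pi N(h)(1)=\sum_{n+j>0}h_nh_jD_{n,j}(1)=0
\]
by antisymmetry.

For the second statement, let $\Delta=\det(I_\psi[1],I_\psi[t])$. The weighted means of $t$ over the two arcs lie strictly on opposite sides of the chord joining $1$ to $w$, so $\Delta\neq0$. By~\eqref{eq:reflect} and~\eqref{eq:basis},
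\[
\sin^{a+b}\psi\,(A_bB_a-A_aB_b)(m)=\Delta\,N(h)(w).
\]
Thus~\eqref{eq:main} is equivalent to $N(h)=0$. The left side is real and $\overline\Delta=v_{-1}(w)\Delta=\Delta/w$, so $\overline{N(h)}=wN(h)$ on the unit circle. The coefficients of $w^j$ and $w^{-1-j}$ in $N(h)$ are therefore conjugate, and $N(h)=0$ if and only if $\Pi N(h)=0$.
\end{proof}

\section{Distributions with equal $L_p$-quantiles and $L_q$-quantiles}\label{sec:main}
The densities of Section~\ref{sec:student} are analytic. The next proposition, proved in the Appendix, shows that no solution near $T_\nu$ is lost by this restriction.

\begin{proposition}\label{pr:reg}
There are $R_1>1$, $C<\infty$ and a neighbourhood of $T_\nu$ in $\cS$ in which every distribution has a density~\eqref{eq:density}, with $h$ holomorphic and $|h|\leq C$ on $1/R_1<|t|<R_1$.
\end{proposition}

\begin{theorem}\label{th:main}
Let $1\leq q<p$ be real and $\nu=p+q-1$. A neighbourhood of $T_\nu$ in $\cS$ is a real-analytic manifold of dimension $2\lceil q/2\rceil$. Its members that are symmetric about zero form a submanifold of dimension $\lceil q/2\rceil$.
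\end{theorem}
\begin{proof}
Fix $R\in(1,R_1)$ so close to $1$ that the $\ell-1$ zeros of $G$ lie in $|\zeta|<1/R$. In the neighbourhood of Proposition~\ref{pr:reg}, Montel's theorem shows that weak convergence implies locally uniform convergence of $h$ in the annulus, and hence convergence in $W_0$. Conversely, convergence in $W_0$ implies weak convergence.

Let $\cX\subset W_0$ consist of the series $g=\sum_{n\geq1}g_nt^n$, and write $\bar g=\sum_{n\geq1}\bar g_nt^{-n}$. After division by its constant coefficient, a positive $h$ has the form $1+g+\bar g$ with $g\in\cX$. This expression is positive on the circle whenever $g$ is small. Put $\cY=\Pi W_q$ and $\cY_0=\{f\in\cY:f(1)=0\}$. By Proposition~\ref{pr:N}, a neighbourhood of $T_\nu$ in $\cS$ is homeomorphic to a neighbourhood of $0$ in the zero set of
\[
F:\cX\to\cY_0,\qquad F(g)=\Pi N(1+g+\bar g).
\]
This is a continuous polynomial map of real Banach spaces. The derivative of $N$ at $1$ sends $t^n$ to $v_n^*-v_n$, which contains only negative powers when $n<0$. Hence $\Lambda=F'(0)$ is complex linear and
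\[
\Lambda t^n=v_n^*-v_n,\qquad n\geq1 .
\]

We first compute the Fredholm index of $\Lambda:\cX\to\cY$. Identify both spaces with the space of summable sequences by means of the bases $R^{-j-1}t^{j+1}$ and $f_j=(1+j)^{-q}R^{-j}w^j$, $j\geq0$. An operator on this space is compact if its columns tend to zero in norm. By~\eqref{eq:norms}, this applies to $t^n\mapsto v_n^*$. Writing $\zeta^{n-1}v_n(1/\zeta)=\sum_jx_{n,j}\zeta^j$, the columns of $t^n\mapsto v_n$ are
\[
R^{-n}v_n=\frac1R\sum_{j=0}^{n-1}(n-j)^qx_{n,j}R^{-j}f_{n-1-j}.
\]
By~\eqref{eq:G}, $(n-j)^qx_{n,j}$ tends to the $j$-th Taylor coefficient of $G$ and is bounded by $CR_0^j$, where $1<R_0<R$. Dominated convergence shows that $\Lambda$ differs by a compact operator from $-R^{-1}G(S/R)$, where $S$ is the backward shift. The operator $G(S/R)$ is the product of an invertible operator and $\ell-1$ factors $S-\alpha$ with $|\alpha|<1$. Each factor is onto and has a one-dimensional kernel. Thus $\Lambda$ is Fredholm of index $\ell-1$, and in particular its range is closed.

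We next identify the range. By~\eqref{eq:rec}, for $n\geq2$ the coefficient of $w^{n-1}$ in $v_n^*-v_n$ is
\[
\frac{\prod_{j=1}^{n-1}(j-d)-\prod_{j=1}^{n-1}(j+d)}{\prod_{j=1}^{n-1}(j+\lambda)},
\]
which is non-zero because $|j-d|<j+d$. The range therefore contains a polynomial of every positive degree, each vanishing at $1$. These span all polynomials vanishing at $1$, which are dense in $\cY_0$. So the range is exactly $\cY_0$. It has codimension one in $\cY$, and consequently $\ker\Lambda$ has complex dimension $\ell$.

The analytic implicit function theorem now shows that $F^{-1}(0)$ is, near $0$, a manifold of real dimension $2\ell$. Symmetry about zero means that $g$ has real coefficients. The map $F$ preserves real coefficients and $\Lambda$ has a real matrix. The same theorem, applied to series with real coefficients, gives a submanifold of dimension $\ell$.
\end{proof}

\begin{corollary}\label{co:threshold}
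If $q\leq2$, the location-scale family of $T_\nu$ is open and closed in $\cS$, so no continuous deformation within $\cS$ can leave it. If $q>2$, every neighbourhood of $T_\nu$ in $\cS$ contains symmetric distributions that are not Student, and also distributions with no centre of symmetry.
\end{corollary}
\begin{proof}
The location-scale family has dimension two. If $\ell=1$, it is open by invariance of domain and affine invariance, and it is closed by the convergence of types theorem. Let $\ell\geq2$. By Proposition~\ref{pr:tails}, a Student member of $\cS$ has $\nu$ degrees of freedom. The centred ones form only a curve in the symmetric submanifold. The translates of that submanifold have dimension $\ell+1<2\ell$.
\end{proof}

When the orders differ by one or two, the same threshold decides uniqueness among all distributions. The cases $(p,q)=(2,1)$ and $(3,1)$ below are those of~\cite{Koenker93} and~\cite{AN10}.

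\begin{theorem}\label{th:global}
Let $q\geq1$ be real and $p-q\in\{1,2\}$. Then $\cS$ consists only of the affine transformations of $T_\nu$ if and only if $q\leq2$.
\end{theorem}
\begin{proof}
Necessity follows from Corollary~\ref{co:threshold}. Let $q\leq2$ and take a member of $\cS$. By Proposition~\ref{pr:tails}, $M=A_a/A_b=B_a/B_b$ is positive and continuous on $\R$. If $k=2$, then $M=\Phi_a/\Phi_b$. If $k=1$, then~\eqref{eq:main} says that $A_aB_a$ equals a constant $c$. In that case $M\Phi_b=A_a-e^{i\pi a}B_a$, so
\[
M^2=\frac{\Phi_a^2-4ce^{i\pi a}}{\Phi_b^2}.
\]
In both cases $M^{2/k}$ extends meromorphically to the upper half-plane and is asymptotic to $z^2$ by~\eqref{eq:infty}.

For $q<2$, Proposition~\ref{pr:zeros} shows that the denominator has no zero in the closed half-plane. Reflection and Liouville's theorem then make $M^{2/k}$ a monic quadratic. For $q=2$ the extension is rational and its only possible pole is real, so continuity of $M$ gives the same conclusion. After an affine transformation, $M=(1+m^2)^{k/2}$. Thus $A_a$ solves
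\[
\sqrt{1+m^2}\,A'=aA\quad(k=1),\qquad (1+m^2)A''=a(a-1)A\quad(k=2).
\]
Solutions with $A,A'\to0$ at $-\infty$ are proportional; for $k=2$ this is because their Wronskian is constant. The condition $A_a(m)\sim m^a$ fixes the factor. By~\eqref{eq:student}, $A_a$ and $A_b$ are those of $T_\nu$, and so is the distribution.
\end{proof}

\begin{example}
The first integer pair with new solutions is $(p,q)=(4,3)$, and they are elementary. Put
\[
P(y)=y^3+\alpha y+\beta,\qquad V(y)=\sqrt{P(y)^2+\tfrac1{16}},\qquad f=\tfrac1{12}V^{(4)}.
\]
At $(\alpha,\beta)=(3/4,0)$ we have $V=(y^2+\frac14)\sqrt{1+y^2}$ and $f=\frac{15}{16}(1+y^2)^{-7/2}$, the density of $T_6$. For nearby parameters, expansion in $1/y$ gives $f=\frac{15}{16}|y|^{-7}(1+O(1/|y|))$ uniformly, so $f$ remains positive. Integration by parts shows that $f$ has mass one, $A_3=(V+P)/2$ and $B_3=(V-P)/2$. Hence $A_3B_3=1/64$, and differentiation gives~\eqref{eq:main}. These distributions have mean zero, variance $\alpha/3$, third moment $-\beta$ and a common tail constant. Only $(\alpha,\beta)=(3/4,0)$ gives a Student distribution. Together with location and scale, $\alpha$ and $\beta$ are the four parameters of Theorem~\ref{th:main}.
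\end{example}

\appendix
\section*{Appendix}
We prove Proposition~\ref{pr:reg}. It is enough to show that, for each sequence $\mu_n\to T_\nu$ in $\cS$, the conclusion holds for all large $n$ with some $R_1$ and $C$. Indeed, if the proposition failed, we could choose $\mu_n\to T_\nu$ violating it with $R_1=1+1/n$ and $C=n$. Let $Y_n$ have distribution $\mu_n$. We usually omit $n$ from the partial moments.

\emph{Uniform moments.} Suppose that $E|Y_n|^a\to\infty$ along a subsequence, and rescale $Y_n$ to $Z_n$ with $E|Z_n|^a=1$. Then $Z_n\to0$ in probability. Since $b<a$, the partial moments of $Z_n$ satisfy $A_b(1)\to1$ and $B_b(1)\to0$, while $A_a(1)$ is bounded. Equation~\eqref{eq:main} gives $B_a(1)\to0$, and likewise $A_a(-1)\to0$. We obtain the contradiction
\[
1\leq E\big[|Z_n|^a;|Z_n|\leq2\big]+2^a\big(B_a(1)+A_a(-1)\big)\longrightarrow0 .
\]
So $E|Y_n|^a$ is bounded and Proposition~\ref{pr:tails} holds uniformly in $n$. In particular $A_c$, $B_c$ and $\Phi_c$, for $c=a,b$, converge locally uniformly to those of $T_\nu$. Also $H(y)(1+y^{-2})^\lambda/C_\nu$ gives the required extension of $h$ near $t=1$.

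\emph{Reduction to $B_b$.} By compactness of the circle, it remains to obtain uniformly bounded holomorphic densities near each $x_0\in\R$. It suffices to extend $B_b$ in this way to a disc $|z-x_0|\leq r$. To see this, put $x_1=x_0+r$. The function $\tilde B(z)=B_b(z)-E[(Y-z)^b;Y>x_1]$ is then holomorphic in the open disc and uniformly bounded. With $j=\lfloor b\rfloor+1$, so is $\int_z^{x_1}(y-z)^{j-b-1}\tilde B(y)\d y$. Here and below, complex integrals run along segments and use principal powers. For real $z$ this integral is a constant multiple of $E[(Y-z)_+^j;Y\leq x_1]$. Differentiating $j+1$ times gives the density, with a uniform bound on a smaller disc.

Define
\[
\cB u(z)=\cB_0u(z)+\gamma\int_{x_1}^\infty(y-z)^{k-1}B_b(y)\d y,\qquad \cB_0u(z)=\gamma\int_z^{x_1}(y-z)^{k-1}u(y)\d y .
\]
On the real diameter $\cB B_b=B_a$. The operator $\cB_0$ has norm $O(r^k)$, both in the supremum norm and on $L^2$ of the diameter. The other term of $\cB$ is holomorphic in the disc and continuous on its closure. By the tail bound, it equals $B_a(x_0)+o(1)$ as $r\to0$, uniformly in $z$ and $n$.

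\emph{Regular points.} Suppose that $q$ is not an even integer or that $x_0\neq0$. By Proposition~\ref{pr:zeros} and the symmetry of $T_\nu$, $|\Phi_b(x_0)|$ is bounded away from zero for large $n$. By~\eqref{eq:complex}, so is $|\Phi_a(x_0)-\delta B_a(x_0)|$. For small $r$, independent of large $n$, the map
\[
u\longmapsto\frac{\Phi_b\,\cB u}{\Phi_a-\delta\,\cB u}
\]
is therefore a contraction of the ball $\sup|u-B_b(x_0)|\leq1$. This holds for continuous functions on the closed upper half-disc that are holomorphic inside, and also for continuous functions on the diameter. On the diameter the fixed point is $B_b$. The fixed point on the half-disc thus extends $B_b$, and Schwarz reflection completes the extension.

\emph{The exceptional point.} Let $q$ be even and $x_0=0$. After translations tending to zero, we may assume that the polynomial $P=\Phi_b=A_b-B_b$ vanishes at $0$ for every $n$. Equation~\eqref{eq:main} reads $B_b(A_a-B_a)=PB_a$, so $A_a(0)=B_a(0)$. Put
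\begin{align*}
\cA u(z)&=\gamma\int_{-r}^z(z-y)^{k-1}(u+P)(y)\d y+\gamma\int_{-\infty}^{-r}(z-y)^{k-1}A_b(y)\d y,\\
\cE u(z)&=\frac{(\cA u-\cB u)(z)-(\cA u-\cB u)(0)}{z}.
\end{align*}
On $[-r,r]\setminus\{0\}$ the function $u=B_b$ solves
\begin{equation}\label{eq:local}
\cE u=\frac{P(z)}z\,\frac{\cB u}{u}.
\end{equation}
On the diameter, the linear part $\cE_0$ of $\cE$ has kernel
\[
\gamma\,\frac{\operatorname{sgn}(x-y)|x-y|^{k-1}+\operatorname{sgn}(y)|y|^{k-1}}{x}.
\]
This kernel is integrable on the square, since it is homogeneous of degree $k-2>-2$ and integrable on the unit circle. Its symmetric part is $\gamma(|x|^k+|y|^k-|x-y|^k)/(2xy)$. For $k\leq2$ the numerator is a positive semi-definite kernel~\citep{Schoenberg38}, so $\re\int\bar u\,\cE_0u\geq0$ for continuous $u$. For $k>2$ the kernel is $O(r^{k-2})$, so $\cE_0$ has $L^2$ norm $O(r^{k-1})$. Multiplying by $\bar u$ and integrating, we obtain the following uniqueness property. If $\re\sigma_1\geq c>0$ and $|\sigma_2|\leq C$, and $r$ is small in terms of $c$ and $C$, then for continuous $u$
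\begin{equation}\label{eq:unique}
\cE_0u+\sigma_1u-\sigma_2\cB_0u=0\ \text{ on }[-r,r]\setminus\{0\}\quad\Longrightarrow\quad u=0 .
\end{equation}

We now solve~\eqref{eq:local} in the disc algebra, the space of continuous functions on $|z|\leq r$ that are holomorphic inside. For $T_\nu$, the function $B_b(m)=C_\nu\int_0^\infty s^b(1+(m+s)^2)^{-\lambda}\d s$ is holomorphic and non-zero near $0$. It provides a solution $u_\infty$. The linearisation of~\eqref{eq:local} at $u_\infty$ is the operator in~\eqref{eq:unique} with
\[
\sigma_1=\frac{P}{z}\,\frac{B_a}{B_b^2},\qquad \sigma_2=\frac{P}{z}\,\frac1{B_b}.
\]
These functions do not depend on $r$, and $\sigma_1(0)>0$. For small $r$, multiplication by $\sigma_1$ is thus invertible and the linearisation is injective.

The operator $\cB_0$ is compact on the disc algebra. Indeed,
\[
\cB_0u(z)=\gamma(r-z)^k\int_0^1s^{k-1}u(z+s(r-z))\d s
\]
tends to zero uniformly when $u$ is bounded and tends to zero locally uniformly, and Montel's theorem applies. The same holds for the integral starting from $-r$. Since $f\mapsto(f-f(0))/z$ is bounded, $\cE_0$ is also compact. By the Fredholm alternative, the linearisation is invertible.

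The data of~\eqref{eq:local}, namely $P$ and the two integrals outside $[-r,r]$, converge in the disc algebra as $n\to\infty$. The implicit function theorem gives holomorphic solutions $u_{(n)}\to u_\infty$ for the data of $\mu_n$. On the diameter, the difference $B_b-u_{(n)}$ satisfies the equation in~\eqref{eq:unique} with
\[
\sigma_1=\frac Pz\,\frac{\cB u_{(n)}}{u_{(n)}B_b},\qquad\sigma_2=\frac Pz\,\frac1{B_b}.
\]
These coefficients converge uniformly to the previous ones. Hence $B_b=u_{(n)}$ on the diameter for all large $n$, which is the required extension. \qed

\end{document}
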